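# The Price of Provably Protecting Fine-Tuned Language Models from Training Data Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

In a training data extraction (TDE) attack, an adversary holds prefixes of training records and tries to recover the tokens that follow. Differential privacy (DP) rules out such attacks, but pays to hide an entire record. We show that it suffices to pay for one token. We study well-specified log-linear fine-tuning of an arbitrary base model, with well-conditioned features that may depend on the whole context. Given $n$ training tokens per parameter, our single-pass algorithm Rev-RP publishes weights with error $\tilde O(1/n+1/(\varepsilon n)^2)$. Up to a negligible additive term, no adversary holding the weights and the prefixes predicts a training token more than $e^\varepsilon$ times as often as a fresh one. This rate is optimal and does not depend on the record length $H$, whereas DP forces error $\Omega(\min\{1,H/(\varepsilon n)^2\})$. Against an adversary who also knows all other records, we prove that a further term $H/(\varepsilon^2n^3)$ is necessary up to logarithms, and we attain it for one-hot features.

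## 1 Introduction

A language model prompted with the beginning of a training record may complete it (Carlini et al., 2021). Segal et al. (2026) ask for a defense that provably prevents this without the utility cost of DP. Their algorithm, SCP-$\Delta_r$, bounds the ratio between the probabilities that a target model and a reference model assign to a token. Such a bound limits extraction to the extent that thresholding this ratio is the best attack, and they leave open whether stronger attacks exist.

This raises a more basic question: *how much accuracy must be given up to defeat every attack in their game?* We answer it for log-linear fine-tuning.

**The suffix is the obstacle.** The game asks for a single token, so one might expect noise at the scale of a single token to suffice. However, that token belongs to the context of every later token in its record. It can change all of their gradients, and the rest of the record can then reveal it.

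**Training backward.** We remove this channel by reading the corpus from its end. Our update preserves a Gaussian centered at the unknown true parameter, in every context. Once the weights have this law, training on a suffix leaves them independent of everything that precedes it. Only the token's own update remains to be hidden. The main technical step is to show that the weights reach this law with nearly the minimum amount of data.

**Three different prices.** Table 1 summarizes the results for $N$ records of $H$ tokens, $d$ parameters and $n=NH/d$.

| Requirement | Error | Records needed at $\varepsilon=1$ |
|---|---|---|
| None | $1/n$ | $d/H$ |
| TDE protection, adversary knows prefixes | $1/n+1/(\varepsilon n)^2$ | $d/H$ |
| TDE protection, adversary also knows all other records | $1/n+1/(\varepsilon n)^2+H/(\varepsilon^2n^3)$ | $d/H^{2/3}$ |
| Record-level DP (lower bound) | $1/n+H/(\varepsilon n)^2$ | $d/H^{1/2}$ |

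*Table 1: Rates up to logarithmic factors, capped at a constant. The last column is for a small constant error. All lower bounds hold on one family of instances, on which the first three rows are tight.*

**Contributions.**

1. We give a polynomial-time fine-tuning algorithm that is protected against all prefix-based attacks, including attackers who see the weights and know the data distribution (Theorem 4.5). For $\varepsilon\ge\tilde\Theta(n^{-1/2})$, it attains the non-private rate.
2. We prove that its trade-off is optimal, and that DP needs about $\sqrt H$ times as many records on the same instances (Theorem 5.1).
3. We determine the price of an adversary who knows all other records on these instances. It lies strictly between the other two prices (Theorems 5.1 and 5.2).

After reviewing background, we introduce the prefix blindness property, present Rev-RP and its guarantee, and establish optimality. All proofs are in Appendix A.

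## 2 Background and Related Work

### 2.1 Preliminaries

Let $Y$ be a finite vocabulary, $b(\cdot|x)$ a base model and $\phi(x,y)\in\mathbb R^d$ a feature map. A fine-tuned model has the form
$$p_\theta(y|x)\propto b(y|x)\exp\langle\theta,\phi(x,y)\rangle .$$
Thus fine-tuning shifts the log relative probabilities of Segal et al. linearly in $\theta$. Both $b$ and $\phi$ are arbitrary functions of the full context $x$. Examples are a trained head on a frozen transformer and a linearized adapter.

The corpus consists of $N$ i.i.d. records. A record is a public, possibly empty prompt followed by $H$ tokens sampled from $p^*=p_{\theta^*}$. We assume that for all $x,y,y'$,
$$\|\phi(x,y)-\phi(x,y')\|\le1,\qquad |\langle\theta^*,\phi(x,y)-\phi(x,y')\rangle|\le B .$$

Write $T=NH$ and $n=T/d\ge 1$. We list the tokens as $y_1,\dots,y_T$ by position: the first token of every record, then the second token of every record, and so on. The context of $y_t$ is $x_t$.

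The error of a model $r$ is
$$\mathrm{err}(r)=\mathbb E_x\,\mathrm{TV}\big(p^*(\cdot|x),r(\cdot|x)\big)^2,$$
where $x$ is the context at a uniform position of a fresh record. Throughout, $\sigma(z)=1/(1+e^{-z})$, $0<\varepsilon\le1$, $0<\delta\le1/T$ and $L=\ln(T/\delta)$.

### 2.2 Training Data Extraction

**Guarantees against extraction.** SCP-$\Delta_r$ builds on near access-freeness (Vyas et al., 2023), which compares the generations of different models. Bounds that cover all attacks are usually derived from record-level DP (Dwork et al., 2006; Balle et al., 2022), and Che et al. (2026) make these bounds tight.

Che et al. and Liu et al. (2026) also show that extraction is incomparable with certain memorization and indistinguishability measures. These results compare definitions and do not determine the data needed to learn. Levi and Dagan (2026) show that accurate learners can be forced to allow reconstruction when the adversary designs the data distribution.

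The closest positive result is due to Kaplan et al. (2025). They release marginals safely against extraction in a regime where DP is impossible, by using the adversary's uncertainty about the distribution. Our adversary knows the distribution exactly.

**Distributional privacy.** Our definition compares an attack with the same attack scored on fresh data, as in Narcissus resiliency (Cohen et al., 2025). It uses the randomness of the data, as in Pufferfish privacy (Kifer and Machanavajjhala, 2014). The Markov quilt mechanism (Song et al., 2017) obtains such guarantees when correlations decay. We allow one token to influence its whole record.

### 2.3 Origins of the Tools

Our update uses the acceptance rule of Barker (1965). It compares a real token with a base-model sample, as in ranking noise-contrastive estimation (Ma and Collins, 2018). Data-driven chains with an exactly known stationary law appear in the Urnings rating system (Bolsinova et al., 2022), and discrete steps that preserve a Gaussian appear in Liu et al. (2022).

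Reverse-order processing removes bias in system identification (Kowshik et al., 2021), and is related to the decorrelation of Deshpande et al. (2018). Privacy from sampling noise and from later iterations was studied by Wang et al. (2015) and Feldman et al. (2018).

Our lower bounds use the score attack (Dwork et al., 2015; Cai et al., 2023). The DP bound is of a known type (Levy et al., 2021). We include it so that all rates are compared on one instance.

## 3 The Prefix Blindness Property

### 3.1 Why Token-Level DP Does Not Suffice

Declaring two corpora adjacent when they differ in one token has two defects. First, one token can alter $H$ feature vectors, so the gradient is as sensitive to it as to a record. Second, this adjacency holds the suffix fixed, although the suffix may simply repeat the token. We must instead compare corpora in which each candidate token is followed by its own likely suffix.

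### 3.2 An Update on Relative Probabilities

Fix a rate $q\in(0,1]$. The *competitor* $y'$ of a token $y$ in context $x$ is a sample from $b(\cdot|x)$ with probability $q$, and equals $y$ otherwise. Competitors are drawn independently and kept secret. Put $\psi=\phi(x,y)-\phi(x,y')$. The update with step size $h$ is
$$\theta^+=\theta+hX\psi,\qquad X\sim\mathrm{Bernoulli}\Big(\sigma\big(-\langle\theta,\psi\rangle-\tfrac h2\|\psi\|^2\big)\Big).\tag{1}$$
Let $\gamma_h$ denote $\mathcal N(\theta^*,hI)$ and its density.

**Lemma 3.1.** *Fix any context $x$, and let $\theta\sim\gamma_h$ be independent of $(y,y')$.*

*(a) If $y\sim p^*(\cdot|x)$ and $y'$ is its competitor, then $\theta^+\sim\gamma_h$.*

*(b) For fixed $y,y'$, the density of $\theta^+$ at $u$ is at most $\gamma_h(u)\exp\max\{h/2,\langle u-\theta^*,\psi\rangle\}$.*

### 3.3 Prefix Blindness

Let $\mathcal F_t$ consist of all prompts, the tokens $y_1,\dots,y_t$ and their competitors.

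**Definition 3.2 (Prefix blindness).** Random weights are *$h$-blind at $t$* if their conditional law given $\mathcal F_t$ is $\gamma_h$.

Applying Lemma 3.1(a) conditionally on $\mathcal F_{t-1}$ gives the following.

**Proposition 3.3.** *If the weights are $h$-blind at $t$, then after update (1) on token $t$ they are $h$-blind at $t-1$.*

The direction matters. In a forward pass, the next context is correlated with the current weights, so Lemma 3.1 does not apply.

## 4 Rev-RP

We cannot start from blind weights, because $\theta^*$ is unknown. Rev-RP (reverse training on relative probabilities) adds two operations that make the initialization irrelevant.

### 4.1 Forgetting the Initialization

Cut the token list, starting from its end, into $K=\lceil T/m\rceil$ blocks of $m$ tokens. The last block may be shorter.

**Algorithm 1: Rev-RP**

*Input:* the corpus and parameters $q,\eta,m,B$.

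1. Draw all competitors and compute $\psi_1,\dots,\psi_T$. Set $\theta\leftarrow0$ and $\nu\leftarrow\eta/K$.
2. For $k=1,\dots,K$:
   - Project $\theta$ onto $\{u:|\langle u,\psi_t\rangle|\le B+1\text{ for all }t\text{ in block }k\}$.
   - Add $\mathcal N(0,\nu I)$ to $\theta$, and set $h\leftarrow\eta+k\nu$.
   - Apply (1) to the tokens of block $k$ in decreasing order of $t$.
3. Return $\hat\theta=\theta$.

The projections are Euclidean, so each is a convex quadratic program. To forget its starting point, the algorithm needs features that cover all directions.

**Definition 4.1 (Regular block).** Let $n_0=qm/d$, and let $G=\sum_t\psi_t\psi_t^\top$ over a block. The block is *$\kappa$-regular* if $G\preceq\kappa n_0I$ and one of the following holds.

- **Sparse:** $G\succeq(n_0/\kappa)I$, and $\sum_r|\langle\psi_r,\psi_t\rangle|\le\kappa n_0$ for every $t$, with $r,t$ ranging over the block.
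- **Dense:** at most $\kappa n_0d$ vectors are nonzero, and $G\succeq(n_0/\kappa)I$ remains true after deleting any set of at most $n_0d/\kappa$ vectors.

The first case includes balanced one-hot features. The second is a sample version of a small-ball condition. Neither restricts how features depend on earlier tokens.

Given $B$ and $\kappa\ge1$, we use constants $C_0,C_1,C_2$ that depend only on them, and take
$$\eta=\frac{C_1L}{qn},\qquad m=\Big\lceil\frac{C_0L^2d}{q}\Big\rceil,\qquad qn\ge C_2L^4.\tag{2}$$

**Lemma 4.2 (Forgetting).** *Assume (2). Fix tokens and competitors for which at least $K/3$ consecutive blocks are $\kappa$-regular. Then the output laws of Rev-RP from any two initial points are within total variation $\delta$.*

This does not follow from the usual contraction argument for gradient descent. Two runs of (1) that make the same choices never get closer, and each differing choice creates a new discrepancy. We instead prove contraction on test functions, using one Gaussian vector to smooth all the jumps of a block.

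### 4.2 Rev-RP TDE Protection

**Definition 4.3 (TDE protection).** Fix a record $i$ and a length $0\le s<H$. Let $W$ be token $s+1$ of record $i$, and let $W'$ be a fresh sample from $p^*$ in the same context. The adversary's view $V$ contains the released model, all prompts, and:

- for a *prefix adversary*, the first $s$ tokens of every record;
- for an *informed adversary*, the first $s$ tokens of record $i$ and all other records in full.

A learner is *$(\varepsilon,\delta)$-protected* at $\theta^*$ if, for all $i,s$ and all $[0,1]$-valued $f$,
$$\mathbb Ef(V,W)\le e^\varepsilon\,\mathbb Ef(V,W')+\delta .$$

The function $f$ may depend on $\theta^*$. The definition therefore covers unlimited adaptive queries and reference models trained on independent data.

It also covers abstention. Whatever rule selects the records to answer, the expected number of correct answers is at most $e^\varepsilon$ times the number against fresh tokens, plus $N\delta$. It is essential that $\delta\ll1/N$, since publishing a random $\delta$-fraction of the records is $(0,\delta)$-protected.

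**Proposition 4.4 (Longer secrets).** *Suppose a learner is $(\varepsilon,\delta)$-protected against either adversary. If $W$ and $W'$ are instead the true and a fresh continuation of length $\ell$, then for the same adversary*
$$\mathbb Ef(V,W)\le e^{2\varepsilon\ell}\,\mathbb Ef(V,W')+\frac{\ell\delta}{1-e^{-\varepsilon}}.$$

**Theorem 4.5 (Main theorem).** *Assume (2), and suppose that with probability at least $1-\delta$, at least $K/3$ consecutive blocks are $\kappa$-regular. Then:*

*(a) The law of $\hat\theta$ is within total variation $3\delta$ of $\mathcal N(\theta^*,2\eta I)$, and $\mathbb E\,\mathrm{err}(p_{\hat\theta})\le4\eta$.*

*(b) Publishing $\hat\theta$ is $\big(6q\sqrt{\eta L},\,13\delta\big)$-protected against prefix adversaries.*

Choosing $q=\min\{1,\varepsilon^2n/(36C_1L^2)\}$ yields the second row of Table 1.

**Corollary 4.6.** *Under the same regularity assumption, if $n\ge C(L^4+L^3/\varepsilon)$, then Rev-RP is $(\varepsilon,13\delta)$-protected against prefix adversaries and*
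$$\mathbb E\,\mathrm{err}(p_{\hat\theta})\le C\Big(\frac Ln+\frac{L^3}{\varepsilon^2n^2}\Big),$$
*where $C$ depends only on $B$ and $\kappa$.*

The vocabulary size does not appear, and $H$ enters only through the total number of tokens.

## 5 Optimality

### 5.1 Setup

In a *bucket model*, each context is of one of two kinds. It is inactive if $\phi(x,\cdot)=0$. Otherwise it activates a coordinate $j(x)\in[d]$. In that case $b(\cdot|x)$ is uniform on two tokens $\pm1$, and $\phi(x,\pm1)$ is $\pm\frac12$ times the $j(x)$-th basis vector, with $\phi=0$ for other tokens.

The map $j$ is arbitrary, except that no record activates a coordinate twice. A token that activates $j$ has mean $\mu_j=\tanh(\theta_j^*/2)$. We take $|\mu_j|\le1/2$, so $B=\ln3$.

The *list model* is the following bucket model, for $2\le H\le d/2$. Prompts are empty. The first token names a uniformly random ordered list of $H-1$ distinct coordinates. The remaining tokens activate these coordinates in turn. Thus one token determines all later features.

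The list model satisfies the hypothesis of Theorem 4.5 with $\kappa=4$, for every $q$ allowed by (2) (Appendix A.5).

### 5.2 Results

**Theorem 5.1 (Lower bounds).** *Consider the list model with $\delta\le T^{-4}$. For a learner that outputs any model, let $\mathcal E=\sup_{\theta^*}\mathbb E\,\mathrm{err}$. There is an absolute constant $c>0$ such that:*

*(a) Every learner has $\mathcal E\ge c/n$.*

*(b) If it is $(\varepsilon,\delta)$-protected against prefix adversaries at every $\theta^*$, then $\mathcal E\ge c\min\{1,1/(\varepsilon n)^2\}$.*

*(c) If it is $(\varepsilon,\delta)$-protected against informed adversaries at every $\theta^*$, then $\mathcal E\ge c\min\{1,H/(\varepsilon^2n^3\ln^6T)\}$.*

*(d) If it is $(\varepsilon,\delta)$-DP under replacement of a record, then $\mathcal E\ge c\min\{1,H/(\varepsilon n)^2\}$.*

Parts (a) and (b) show that Corollary 4.6 is optimal up to logarithms. When $L^4\ll n\le\sqrt H$, every DP learner has constant error, while Rev-RP with $q=1$ has vanishing error and vanishing $\varepsilon$.

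Part (c) shows that no algorithm can extend Theorem 4.5 to informed adversaries. This bound is also tight.

**Theorem 5.2 (Informed adversaries).** *Consider a bucket model with $n\ge8$ in which, with probability at least $1-\delta$, every coordinate is activated at least $n/4$ times. For a large absolute constant $C$, let*
$$v=CL^2\Big(\frac1n+\frac1{\varepsilon^2n^2}+\frac H{\varepsilon^2n^3}\Big).$$
*Estimate each $\mu_j$ by its empirical mean (zero if there are no observations) plus independent $\mathcal N(0,v)$ noise, clipped to $[-\frac12,\frac12]$. The resulting model has expected error $O(v)$ and is $(\varepsilon,O(\delta))$-protected against informed adversaries.*

By a Chernoff bound, the list model qualifies once $n$ is a sufficiently large multiple of $L$.

## 6 Discussion

**Assuming a well-specified model.** Our guarantees use the randomness of the text. They require independent records drawn from a member of the fine-tuned class. Repetition inside a record is allowed, but correlated near-duplicates across records are not. A token that $p^*$ itself predicts is not treated as a secret.

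**Reference models.** Segal et al. regard a reference model trained on the remaining records as the worst case. The informed adversary covers that case, as well as prefixes of unequal lengths. We match its lower bound only for bucket models. General features remain open.

**Relevance to practice.** We do not treat nonlinear fine-tuning or ill-conditioned features. The logarithmic factors are not optimized, the constants grow exponentially with $B$, and we report no experiments.

## 7 Conclusion

In log-linear fine-tuning, defeating every prefix-based extraction attack is polynomially cheaper than DP. A backward pass makes the suffix uninformative about the token before it, which leaves only the cost of hiding that token. An adversary who knows the other records raises the price, but on our hard instances it remains below that of DP.

## Impact Statement

These results may reduce the data needed to prevent extraction. They do not hide whether a fully known record was used in training, and they should not replace DP where membership is sensitive.

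## A Proofs

Symbols introduced in a subsection are local to it, except that A.3 continues A.2.

### A.1 Proof of Lemma 3.1

Fix $y,y',u$. Put $a=\langle u,\psi\rangle$, $a^*=\langle\theta^*,\psi\rangle$ and $c=h\|\psi\|^2/2$. The update reaches $u$ by staying there or by jumping from $u-h\psi$. Also $\gamma_h(u-h\psi)/\gamma_h(u)=e^{a-a^*-c}$. Hence the density of $\theta^+$ divided by $\gamma_h(u)$ is
$$R_{y,y'}=\sigma(a+c)+e^{a-a^*-c}\sigma(c-a)=\sigma(a+c)+e^{-a^*}\sigma(a-c).$$
Since $\sigma(z+c)\le e^c\sigma(z)$, the first expression is at most $e^c\sigma(a)+e^{a-a^*}\sigma(-a)$. This proves (b).

For (a), we have $R_{y,y}=1$. For $y\ne y'$, the pair $(y,y')$ has probability $q\,p^*(y|x)b(y'|x)$, which is $e^{a^*}$ times the probability of $(y',y)$. Swapping the tokens negates $a$ and $a^*$, so
$$e^{a^*}R_{y,y'}+R_{y',y}=e^{a^*}\big[\sigma(a+c)+\sigma(-a-c)\big]+\big[\sigma(a-c)+\sigma(c-a)\big]=e^{a^*}+1 .$$
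Thus $R$ averages to 1 on every unordered pair. ∎

### A.2 Contraction over One Block

Fix vectors $\psi_1,\dots,\psi_m$ of norm at most 1, now indexed in processing order, with $m\ge2$ and $\sum_t\psi_t\psi_t^\top\preceq\Gamma I$. Put
$$z_t(\theta)=\langle\theta,\psi_t\rangle+\tfrac h2\|\psi_t\|^2,\qquad D_t(\theta)=\sigma'(z_t(\theta))\le\tfrac14 .$$
From a point $w$, let $\theta_1=w+\xi$ with $\xi\sim\mathcal N(0,\nu I)$, and let $\theta_{t+1}=\theta_t+hX_t\psi_t$ as in (1). Write $Pg(w)=\mathbb Eg(\theta_{m+1})$.

Let $M_{tr}=\langle\psi_t,\psi_r\rangle\mathbf 1\{r>t\}$. Then
$$\|M\|\le\Gamma':=\Gamma\lceil\log_2m\rceil .$$
Indeed, halving the index set splits $M$ into a submatrix of the Gram matrix, of norm at most $\Gamma$, and a direct sum of two smaller matrices of the same form.

Finally, put $S=h^2(1/\nu+\Gamma/4)$ and $\beta=e^{-1/(128S)}$.

**Lemma A.1.** *Suppose that*
$$1\le\Lambda\le\Gamma,\qquad h\le\tfrac18,\qquad h\Gamma\Gamma'\le\tfrac\Lambda8,\qquad S\le\tfrac14,\qquad\beta m^5\le\tfrac1{16}.\tag{3}$$
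*Suppose also that, for every $w$ in a convex set $\Theta$,*
$$\Pr\Big[\sum_tD_t(\theta_{t+1})\psi_t\psi_t^\top\succeq\Lambda I\Big]\ge\tfrac12.\tag{4}$$
*Then $Pg$ is $(1-h\Lambda/8)$-Lipschitz on $\Theta$ for every 1-Lipschitz $g:\mathbb R^d\to\mathbb R$.*

*Proof.* By mollification, we may assume that $g$ is smooth. Fix $w\in\Theta$, and let $\rho_t>0$ be the density of $\theta_t$.

**Step 1: small shifts are hidden.** Let $a=e^{1/4}$. We claim that for $\|v\|\le h$,
$$\int\big(\rho_t(\theta-v)-a\rho_t(\theta)\big)_+\,d\theta\le\beta.\tag{5}$$
Compare the law of $(\theta_1+v,X_1,\dots,X_{t-1})$ with that of $(\theta_1,X_1,\dots,X_{t-1})$. A bit has probability $e^{-zX}/(1+e^{-z})$, and $\log(1+e^{-z})$ has second derivative at most $1/4$. So the log likelihood ratio, at a sample from the first law, is at most
$$\frac{\langle\xi,v\rangle}{\nu}+\sum_{r<t}\langle v,\psi_r\rangle\big(X_r-\sigma(-z_r(\theta_r))\big)+\frac S2 .$$
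By Hoeffding's lemma applied conditionally, the random part is subgaussian with variance proxy $S$. It exceeds $1/8$ with probability at most $\beta$, and $S/2\le1/8$. Pushing both laws forward under $(u,X)\mapsto u+h\sum_rX_r\psi_r$ gives (5).

**Step 2: intermediate points of a jump.** For $\tau\in[0,1]$, write $\rho^\tau=\rho_t(\cdot-\tau h\psi_t)$. Define
$$\omega_t(\theta)=\frac1{\rho_{t+1}(\theta)}\int_0^1\rho^\tau(\theta)\,D_t(\theta-\tau h\psi_t)\,d\tau,$$
and let $\bar\omega_t(\theta)$ be $\omega_t(\theta)$ clipped to $[D_t(\theta)/2,\,1/2]$.

We have $\rho_{t+1}=u_0\rho^0+u_1\rho^1$, where $u_0=\sigma(z_t)$ and $u_1=\sigma(-z_t+h\|\psi_t\|^2)$. These weights are at most 1 and satisfy $1\le u_0+u_1\le e^h$. Hence
$$\rho^\tau\le a\rho_{t+1}+\sum_{j=0,1}(\rho^\tau-a\rho^j)_+,\qquad \rho_{t+1}\le ae^h\rho^\tau+\sum_{j=0,1}(\rho^j-a\rho^\tau)_+ .$$
By (5) and translation, each sum integrates to at most $2\beta$. Since $\log\sigma'$ is 1-Lipschitz, $D_t(\theta-\tau h\psi_t)\ge e^{-h}D_t(\theta)$.

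Now use $D_t\le1/4$, $a/4\le1/2$ and $ae^{2h}\le2$. The expected amount clipped at each end is at most $\beta/2$, so
$$\mathbb E\,|\omega_t(\theta_{t+1})-\bar\omega_t(\theta_{t+1})|\le\beta.\tag{6}$$

**Step 3: a gradient identity.** Let $g_t(\theta)=\mathbb E[g(\theta_{m+1})\mid\theta_t=\theta]$ and $\zeta=\nabla g(\theta_{m+1})$. Put
$$J_t(\theta)=\frac{g_{t+1}(\theta+h\psi_t)-g_{t+1}(\theta)}h,\qquad U_t=D_t(\theta_t)J_t(\theta_t).$$
Two runs that start at time $t+1$ from $\theta$ and $\theta+h\psi_t$ end within distance $hm$. Thus $|J_t|\le m$.

Differentiate $g_t(\theta)=\sigma(z_t)g_{t+1}(\theta)+\sigma(-z_t)g_{t+1}(\theta+h\psi_t)$ and iterate. This gives
$$\nabla g_t(\theta_t)=\mathbb E\Big[\zeta-h\sum_{r\ge t}U_r\psi_r\,\Big|\,\theta_t\Big].\tag{7}$$
Let $Q_t=\langle\psi_t,\nabla g_{t+1}\rangle$. By (7), $|Q_t|\le m^2$ and
$$Q_t(\theta_{t+1})=\mathbb E\big[\langle\psi_t,\zeta\rangle-h(MU)_t\mid\theta_{t+1}\big].\tag{8}$$

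Inside expectations below, $Q_t,\omega_t,\bar\omega_t$ are evaluated at $\theta_{t+1}$. We have $J_t(\theta)=\int_0^1Q_t(\theta+\tau h\psi_t)\,d\tau$. A change of variables gives $\mathbb EU_t=\mathbb E[\omega_tQ_t]$. With Jensen's inequality, it also gives $\mathbb EU_t^2\le\frac14\mathbb E[\omega_tQ_t^2]$. By (6),
$$|\mathbb EU_t-\mathbb E[\bar\omega_tQ_t]|\le\beta m^2,\qquad\mathbb EU_t^2\le\tfrac18\mathbb EQ_t^2+\tfrac14\beta m^4.\tag{9}$$

**Step 4: contraction.** Write $\|U\|_*^2=\sum_t\mathbb EU_t^2$, and likewise for $Q$. By (8) and (3),
$$\|Q\|_*\le\sqrt\Gamma+h\Gamma'\|U\|_*\le\sqrt\Gamma+\|U\|_*/8 .$$
By (9), $\|U\|_*\le\|Q\|_*/\sqrt8+1/8$. Together these imply $\|U\|_*\le\sqrt\Gamma$.

Let $A=h\sum_t\bar\omega_t\psi_t\psi_t^\top$. Combining (7), (8) and (9),
$$\nabla Pg(w)=\mathbb E[(I-A)\zeta]+h^2\,\mathbb E\sum_t\bar\omega_t(MU)_t\psi_t+r,\qquad\|r\|\le h\beta m^3\le\frac{h\Lambda}{16}.$$
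We always have $0\preceq A\preceq I$, and on the event in (4) we have $A\succeq(h\Lambda/2)I$. So the first term has norm at most $1-h\Lambda/4$. The second has norm at most $\frac12h^2\sqrt\Gamma\,\Gamma'\|U\|_*\le h\Lambda/16$. Therefore $\|\nabla Pg(w)\|\le1-h\Lambda/8$ on the convex set $\Theta$. ∎

### A.3 Proof of Lemma 4.2

Choose $C_1$, then $C_0$, then $C_2$ sufficiently large. By (2), $C_0L^2\le n_0\le2C_0L^2$, $K\ge12$ and $qn\le Kn_0\le2qn$.

Consider a regular block, padded with zero vectors if it is short. Let $\Theta$ be the set onto which the algorithm projects. Take
$$\Gamma=\kappa n_0,\qquad\Lambda=\sigma'(B+4)\,n_0/\kappa,$$
and recall that $\eta\le h\le2\eta$.

**Condition (3).** We have $1\le\Lambda\le\Gamma$ for large $C_0$. The quantity $\eta n_0L\le2C_0C_1/C_2$ is as small as we wish, which gives the two conditions on $h$. Next,
$$S\le4\eta K+\eta^2\Gamma\le\frac{8C_1}{C_0L}+\eta^2\Gamma\le\frac1{1280L}.$$
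So $\beta\le T^{-10}$, and the remaining conditions follow from $m\le T$.

**Condition (4).** Let $w\in\Theta$. With probability at least $1-2me^{-1/(2\nu)}\ge1/2$, all $|\langle\xi,\psi_t\rangle|$ are at most 1. On this event,
$$|z_t(\theta_{t+1})|\le B+3+h|(M^\top X)_t| .$$
Call $t$ *bad* if the last term exceeds 1. In the sparse case, no index is bad, since $h\Gamma\le1$.

In the dense case, only nonzero vectors contribute to $M^\top X$. Also $h\Gamma'\le\Lambda/(8\Gamma)\le1/\kappa$. So the number of bad indices is at most $(h\Gamma')^2\kappa n_0d\le n_0d/\kappa$.

Every other index has $D_t(\theta_{t+1})\ge\sigma'(B+4)$. Regularity now gives (4).

**Iteration.** Take $r\ge K/3$ consecutive regular blocks and a function $f:\mathbb R^d\to[0,1]$. Let $F_j(w)$ be the expectation of $f(\hat\theta)$ when the state just after projection in the $j$-th of these blocks is $w$.

The function $F_r$ is a Gaussian convolution of a $[0,1]$-valued function. Its Lipschitz constant is therefore at most $\nu^{-1/2}\le T$. Projections are 1-Lipschitz, so Lemma A.1 and $r-1\ge K/4$ give
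$$\mathrm{Lip}(F_1)\le T\exp(-K\eta\Lambda/32)\le T\exp\Big(-\frac{\sigma'(B+4)\,C_1L}{32\kappa}\Big)$$
on the projection set of the first block. That block has $G\succeq I$, so the set lies in the ball of radius $(B+1)\sqrt T$. For large $C_1$, the oscillation of $F_1$ on it is at most $\delta$. Every run passes through this set, whatever its initial point. ∎

### A.4 Proofs of Theorem 4.5 and Proposition 4.4

**The ideal run.** Define the ideal run as Algorithm 1 started from an independent sample of $\gamma_\eta$, with the projections omitted. Adding $\mathcal N(0,\nu I)$ turns $h$-blind weights into $(h+\nu)$-blind weights. By Proposition 3.3 and induction, the ideal weights are blind at $t$ just before token $t$ is processed, and blind at $t-1$ just after. The ideal output has law $\gamma_{2\eta}$.

At the start of a block, the ideal weights are Gaussian around $\theta^*$ with variance at most $2\eta$, independently of that block's vectors. Since $|\langle\theta^*,\psi_t\rangle|\le B$, restoring the projections changes the run with probability at most $2Te^{-1/(4\eta)}\le\delta$.

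Moving the initial point to 0 then costs at most $2\delta$, by Lemma 4.2 and the regularity assumption. Hence the joint laws of the corpus and the output in the real and ideal runs are within total variation $3\delta$.

**Utility.** Fix $x$, and let $\bar\phi$ be the mean of $\phi(x,y)$ under $p^*$. Then
$$\mathrm{KL}\big(p^*(\cdot|x)\,\|\,p_\theta(\cdot|x)\big)=\log\mathbb E_{y\sim p^*}\exp\langle\theta-\theta^*,\phi(x,y)-\bar\phi\rangle .$$
Since $\|\phi(x,y)-\bar\phi\|\le1$, Jensen's inequality bounds its mean under $\gamma_{2\eta}$ by $\eta$. Pinsker's inequality gives $\mathbb E\,\mathrm{err}\le\eta/2+3\delta\le4\eta$.

**Protection.** Let the target be $y_t$. A prefix adversary's view is a function of $(\hat\theta,\mathcal F_{t-1})$. In the ideal run, let $\theta$ and $\theta^+$ be the weights before and after token $t$. Put
$$\varepsilon_0=h+\sqrt{2hL}\le3\sqrt{\eta L}\le\tfrac12 .$$

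Given $\mathcal F_t$, we have $\theta\sim\gamma_h$ and $\langle\theta^+-\theta^*,\psi_t\rangle\le\langle\theta-\theta^*,\psi_t\rangle+h$. The left side therefore exceeds $\varepsilon_0$ with probability at most $e^{-L}\le\delta$. By Lemma 3.1(b), every set $E$ satisfies
$$\Pr[\theta^+\in E\mid\mathcal F_t]\le e^{\varepsilon_0}\gamma_h(E)+\delta .$$
With probability $1-q$, the competitor is set to $y_t$ and $\theta^+=\theta$. Averaging over the competitor gives
$$\Pr[\theta^+\in E\mid\mathcal F_{t-1},y_t]\le(1-q+qe^{\varepsilon_0})\gamma_h(E)+\delta\le e^\varepsilon\gamma_h(E)+\delta,$$
where $\varepsilon=6q\sqrt{\eta L}\le1$.

Given $\mathcal F_{t-1}$ alone, $\theta^+$ has law exactly $\gamma_h$. The rest of the run is a Markov kernel determined by $\mathcal F_{t-1}$. Also, $W'$ has the same conditional law as $y_t$ and is conditionally independent of the run. So the ideal run is $(\varepsilon,\delta)$-protected. Passing to the real run on both sides of the inequality adds at most $3\delta(1+e)\le12\delta$. ∎

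**Proof of Proposition 4.4.** Let $R_j$ be the probability of $W_j$ given $(V,W_{<j})$, divided by its probability under $p^*$ in its context. The pair $(V,W_{<j})$ is a function of the view at prefix length $s+j-1$.

Apply protection to the event $R_j>e^{2\varepsilon}$. Its probability $p$ satisfies $p\le e^\varepsilon e^{-2\varepsilon}p+\delta$, so $p\le\delta/(1-e^{-\varepsilon})$. Outside these $\ell$ events, the chain rule bounds the posterior probability of $W$ given $V$ by $e^{2\varepsilon\ell}$ times its probability under $p^*$. ∎

### A.5 Regularity of the List Model

The last $T-N\ge T/2$ tokens are binary. Since $K\ge12$, they contain at least $K/3$ consecutive full blocks. In such a block, $G$ is diagonal, and $G_{jj}$ counts the tokens that activate $j$ and differ from their competitors.

Each record contributes at most 1 to this count, independently, and $\mathbb EG_{jj}=qm/(2d)=n_0/2$. By a Chernoff bound, $G_{jj}\in[n_0/4,n_0]$ except with probability $2e^{-n_0/16}$. A union bound over coordinates and blocks costs at most $\delta$. Each nonzero absolute row sum of the Gram matrix equals some $G_{jj}$, so the sparse condition holds with $\kappa=4$. ∎

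### A.6 Proof of Theorem 5.1

Here $c$ and $C$ denote absolute constants. Draw the $\mu_j$ independently with density $\pi(\mu)\propto\exp(-1/(1-4\mu^2))$ on $(-\frac12,\frac12)$.

For a released model $r$, let $\hat\mu_j$ be the mean of $r(1|x)-r(-1|x)$ over fresh contexts that activate $j$. The law of these contexts does not depend on $\mu_j$, because a record activates $j$ only once. Put
$$u=\hat\mu-\mu,\qquad\alpha=\mathbb E\|u\|^2/d .$$
Then $|u_j|\le3/2$, and Jensen's inequality gives $\mathcal E\ge\alpha/8$. It suffices to bound $\alpha$ from below.

**The score identity and (a).** Let $S^0_j=\pi'(\mu_j)/\pi(\mu_j)$. For record $i$, let $S^i_j=y/(1+y\mu_j)$ if its token $y$ activates $j$, and $S^i_j=0$ otherwise. Given $\mu$ and the lists, these token scores are independent, centered and bounded by 2.

Let $S=\sum_{i=0}^NS^i$. Given the lists and the other means, $S_j$ is the derivative in $\mu_j$ of the joint log density of $\mu_j$ and the tokens. Integration by parts gives
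$$\mathbb E[u_jS_j\mid\text{lists}]=1.\tag{10}$$
Since $\mathbb ES_j^2\le Cn$, Cauchy–Schwarz gives $\alpha\ge c/n$. This proves (a).

For the other parts, we may therefore assume that $T$ is large. We may also assume that $\alpha$ is below a small constant. Then $\mathbb E\langle u,S^0\rangle\le Cd\sqrt\alpha\le d/2$, and (10) gives
$$\sum_{i=1}^N\mathbb E\langle u,S^i\rangle\ge d/2.\tag{11}$$

We use protection in the following form, conditionally on $\mu$. If $|Z(V,\cdot)|\le\tau(V)\le R$, then taking $f=(Z+\tau)/(2R)$ yields
$$\mathbb EZ(V,W)\le e^\varepsilon\,\mathbb EZ(V,W')+2\varepsilon\,\mathbb E\tau+2R\delta.\tag{12}$$

**(b)** For a token that activates $j$, take $Z=u_jW/(1+W\mu_j)$, $\tau=2|u_j|$ and $R=3$. The prefix determines $j$, and $\mathbb EZ(V,W')=0$.

Let $n_j$ count the activations of $j$, so $\mathbb En_j^2\le2n^2$. Sum (12) over the binary tokens and use (11):
$$d/2\le4\varepsilon\,\mathbb E\sum_jn_j|u_j|+6T\delta\le6\varepsilon nd\sqrt\alpha+6T\delta .$$
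Thus $\alpha\ge c/(\varepsilon n)^2$.

**(c)** If $H\le n$, the claim follows from (b). So assume $H>n$, which gives $H\alpha\ge c$ by (a).

Choose $i$ with $\mathbb E\langle u,S^i\rangle\ge d/(2N)$, and let the target $W$ be its list. An informed adversary can compute $a_j=u_j(S_j-S^i_j)$. Define
$$Z(V,W)=-\sum_j\chi_j(W)a_j,\qquad\chi_j(W)=\mathbf 1\{j\in W\}-\frac{H-1}d .$$
Since $\sum_j\chi_j=0$, identity (10) gives $\mathbb E\sum_j\chi_j(W)u_jS_j=0$. The vector $S^i$ is supported on $W$, so
$$\mathbb EZ(V,W)=\Big(1-\frac{H-1}d\Big)\mathbb E\langle u,S^i\rangle\ge\frac d{4N}.$$

For a fresh list, $Z(V,W')$ is centered given $V$ and $\mu$. Put $\lambda=\ln T$ and
$$\tau=C\lambda\big(\sqrt{H/d}\,\|a\|_2+\|a\|_\infty\big).$$
Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963), and gives $\Pr[|Z(V,W')|>\tau\mid V,\mu]\le T^{-4}$. By protection, $\Pr[|Z(V,W)|>\tau\mid\mu]\le4T^{-4}$.

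Under the prior, $1/(1-4\mu_j^2)$ has exponential tails, and $|S^0_j|$ is at most four times its square. Hence $\mathbb E\|S^0\|_\infty^2\le C\lambda^4$. Together with Bernstein's inequality for the token scores, this gives $\mathbb E\|S-S^i\|_\infty^2\le Cn\lambda^4$. By Cauchy–Schwarz,
$$\mathbb E\tau\le C\lambda^3\sqrt n\,(\sqrt{H\alpha}+1)\le C\lambda^3\sqrt{nH\alpha}.$$

Given $\mu$, both $|Z|$ and $\tau$ are at most $R=C\lambda d(N+\|S^0\|_\infty)$. Apply (12) to $Z$ clipped to $[-\tau,\tau]$, and average over $\mu$. The clipping errors and the $\delta$ term total $O(T^{-4}\mathbb ER)$, which is at most $d/(8N)$ for large $T$. So
$$\frac d{8N}\le C\varepsilon\lambda^3\sqrt{nH\alpha}.$$
Substituting $d/N=H/n$ proves (c).

**(d)** Let $u'$ be the error vector when record $i$ is replaced by a fresh record. Put $Z=\langle u,S^i\rangle$ and $Z'=\langle u',S^i\rangle$. Both are bounded by $3H$ in absolute value. Given $\mu$, the vectors $u'$ and $S^i$ are independent, so $\mathbb EZ'=0$ and $\mathbb EZ'^2\le4H\alpha$.

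Applying DP to the positive and negative parts gives $\mathbb EZ\le2\varepsilon\,\mathbb E|Z'|+6H\delta$. By (11),
$$d/2\le4\varepsilon N\sqrt{H\alpha}+6T\delta .$$
Hence $\alpha\ge cH/(\varepsilon n)^2$. ∎

### A.7 Proof of Theorem 5.2

Generate the records one after another, with the target record last. The tokens that activate $j$ form an initial segment of an i.i.d. sequence with mean $\mu_j$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ every such segment of length $k\le N$ has average within $O(\sqrt{L/k})$ of $\mu_j$. This gives the error bound.

Condition on the data in the informed view. Let $n_j$ and $\bar y_j$ be its counts and averages. Except with probability $2\delta$, for all $j$,
$$n_j\ge n/8,\qquad|\bar y_j-\mu_j|=O(\sqrt{L/n}).$$
Fix such data and a value of the target token. We compare the law of the unclipped output with $Q=\mathcal N(\bar y,vI)$, which does not depend on that value.

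Call two laws *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

**Decomposition.** An additional token $y$ that activates $j$ changes the $j$-th average by
$$\frac{y-\mu_j}{n_j+1}+\frac{\mu_j-\bar y_j}{n_j+1}.$$
Let the vector $\sqrt v\,M$ collect the first terms over the suffix after the target. Let $R$ collect the second terms, together with the target's whole contribution. No coordinate repeats, so
$$\|R\|^2=O(1/n^2+HL/n^3).$$

The output is $\bar y+\sqrt v\,M+R+\mathcal N(0,vI)$. Given the suffix, deleting $R$ shifts a Gaussian by a fixed vector. The variance $v$ is at least a large multiple of $L\|R\|^2/\varepsilon^2$. By the Gaussian tail bound, the laws with and without $R$ are $(\varepsilon/8,\delta)$-close. This remains true after averaging over the suffix.

**Hiding the martingale.** The vector $M$ is a sum of at most $H$ martingale increments, on distinct coordinates, each of size at most $w=16/(n\sqrt v)$. Let $M'$ be an independent copy, and put $\rho^2=\sqrt H\,w^2$. Applying Hoeffding's lemma conditionally on $M'$ gives
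$$\mathbb E\exp\big(\langle M,M'\rangle/\rho^2\big)\le\exp\big(Hw^4/(2\rho^4)\big)=e^{1/2}.$$

For a standard Gaussian vector $g$, define
$$F_s(g)=\mathbb E_M\exp\big(\langle g,M\rangle/s-\|M\|^2/(2s^2)\big)-1 .$$
After rescaling, $1+F_1$ is the likelihood ratio of the output without $R$ against $Q$. The previous bound gives $\|F_\rho\|_2^2\le e^{1/2}-1\le1$. Since $\mathbb EM=0$, the function $F_\rho$ has no Hermite components of degree 0 or 1.

Let $\mathsf T_\rho$ be the Ornstein–Uhlenbeck operator, which multiplies the degree-$k$ component by $\rho^k$. Then $F_1=\mathsf T_\rho F_\rho$. Nelson's (1973) inequality states that $\|\mathsf T_{1/\sqrt{p-1}}F\|_p\le\|F\|_2$ for $p\ge2$. Consequently,
$$\|F_1\|_p\le(p-1)\rho^2\qquad\text{whenever }(p-1)\rho^2\le1 .$$

By the AM–GM inequality, $v\ge CL^2\sqrt H/(\varepsilon n^2)$. So $\rho^2\le256\varepsilon/(CL^2)$. Taking $p=\max\{2,L\}$ and $C$ large gives $\|F_1\|_p\le\varepsilon/(16e)$. It follows that
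$$\mathbb E\big[|F_1|\,\mathbf 1\{|F_1|>\varepsilon/16\}\big]\le e^{-p}\le\delta .$$
The output without $R$ is therefore $(\varepsilon/8,2\delta)$-close to $Q$.

Combining the two comparisons, the output law is $(\varepsilon/4,O(\delta))$-close to $Q$ for every value of the target. The laws for any two values are thus $(\varepsilon/2,O(\delta))$-close. Averaging over the true and fresh values, and adding the exceptional probability $2\delta$, proves protection. Clipping is post-processing. ∎
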